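# Sharp Approximation Rates for Group Invariant Learning on Arbitrary Compact Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Siegel, Hordan, Lawrence, Syed and Dym showed that ReLU Deep Sets approximate permutation invariant $\alpha$-Hölder functions of $n$ points in $\mathbb R^d$ with $O(\epsilon^{-D/2\alpha}\log(1/\epsilon))$ parameters, provided that $\alpha\le 1$ and the domain has intrinsic dimension $D\ge 2d+2$.

We determine the required number of parameters for every compact domain $K$, every smoothness $s>0$, and every closed group $G$ of isometries containing the permutations. Up to constant factors and an additive $O(\log(1/\epsilon))$, it is the square root of the sum of the covering numbers of $K/G$ over the dyadic scales between $\epsilon^{1/s}$ and $1$. In particular, for every $D>0$, $O(\epsilon^{-D/2s})$ parameters suffice if and only if these covering numbers are $O(r^{-D})$. The inner network has only $O(\log(1/\epsilon))$ parameters, and its latent dimension is set by the Hausdorff dimension of $K$. The same rates hold for ordinary ReLU networks and all closed isometry groups. They remove a logarithmic factor from the best known bounds even when the group is trivial.

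**Keywords:** Deep Sets, approximation rates, intrinsic dimension, canonicalization, frame averaging.

## 1 Introduction

Universality theorems say that a family of neural networks can approximate a target function. Approximation rates say how large the network has to be. For deep ReLU networks on the cube $[0,1]^N$, the answer is known: accuracy $\epsilon$ on functions of smoothness $s$ takes on the order of $\epsilon^{-N/2s}$ parameters (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Siegel, 2023).

Siegel et al. (2026) asked what happens when the target is invariant under a group $G$. Their main theorem concerns the Deep Sets model $\rho(\sum_i\Phi(x_i))$ of Zaheer et al. (2017), on clouds of $n$ points in $[0,1]^d$. On a permutation invariant domain $K$, it gives error $2\omega(f,1/2m)$, where $\omega$ is the modulus of continuity. The latent dimension is $2nd+1$, and $\Phi$ has at least $(m+1)^d$ neurons. For fixed $n,d$, the network $\rho$ has bounded width and depth of order
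$$(m+1)^d+\sqrt{\mathcal N\log(m\mathcal N)},$$
where $\mathcal N$ is the covering number of $K$ at a scale comparable to $1/m$.

This bound misses the expected rate by a logarithmic factor, and by a power of $1/\epsilon$ when $K$ has small dimension. It does not use smoothness beyond one derivative, or symmetries other than permutations. The purpose of this paper is to remove these four restrictions together and to prove a matching lower bound on each individual domain.

### 1.1 Main Results

Write $\mathcal N_r(K/G)$ for the covering number of $K$ in the quotient metric, and set
$$T_J(K/G)=\sum_{j=0}^J\mathcal N_{2^{-j}}(K/G).$$
Let $P(\epsilon)$ be the number of parameters that Deep Sets need to approximate all $G$-invariant functions in the unit ball of $C^s$ to accuracy $\epsilon$ on $K$. We prove that
$$P(\epsilon)+J\ \asymp\ \sqrt{T_J(K/G)}+J,\qquad J=\lceil s^{-1}\log_2(1/\epsilon)\rceil,$$
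with constants independent of $K$ and $\epsilon$ (Theorems 1 and 2, Corollary 3). Suppose now that $\mathcal N_r(K/G)=O(r^{-D})$. Then $P(\epsilon)=O(\epsilon^{-D/2s})$. More generally, width $W$ and depth $L$ give error $O((W^2L^2\log W)^{-s/D})$.

**Permutations.** For $G=S_n$, this rate holds for all $s,D>0$, and it carries over to the equivariant Sumformer model. The inner network has $O(\log(1/\epsilon))$ parameters and latent dimension $2\lfloor\dim_HK\rfloor+1$. Neither can be reduced in general (Proposition 5).

**Permutations and rigid motions.** For $G=E(d)\times S_n$, the optimal size is $\Theta(\epsilon^{-(nd-\dim E(d))/2s})$. This size suffices for a Deep Sets backbone averaged over an arbitrary rotation frame, a case left open by Siegel et al. (2026, Section 4.2).

**General isometry groups.** For every closed group of Euclidean isometries, ordinary ReLU networks attain the rate of the quotient space. The action need not be free, and no bi-Lipschitz embedding of the quotient is assumed.

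| Setting | Earlier bound | This paper |
|---|---|---|
| Deep Sets, $G=S_n$ | $\epsilon^{-D/2s}\log(1/\epsilon)$, for $s\le1$ and $D\ge2d+2$ | $\epsilon^{-D/2s}$ |
| $G=E(d)\times S_n$ | $\epsilon^{-D/2s}\operatorname{polylog}(1/\epsilon)$, for $s\le1$; Deep Sets with particular frames | $\epsilon^{-D/2s}$, any frame |
| Any closed $G$ | $\epsilon^{-D/2s}\log(1/\epsilon)$, for $s\le1$, given a bi-Lipschitz embedding | $\epsilon^{-D/2s}$, no embedding |
| No symmetry, general $K$ | $\epsilon^{-D/2s}\sqrt{\log(1/\epsilon)}$ | $\epsilon^{-D/2s}$ |

*Table 1. Parameter counts when $\mathcal N_r(K/G)=O(r^{-D})$. The last column holds for all $s,D>0$. The first three earlier bounds are from Siegel et al. (2026), and the fourth is from Nagler and Langer (2026).*

**Discussion and Future Work.** As in Siegel et al. (2026), the weights are unrestricted real numbers. Unlike their main theorem, ours does not track the dependence on $n$ and $d$, and our constants are at least exponential in $nd$. It would be useful to control both the weights and the constants. Our width–depth bound is shown to be sharp when $W$ is bounded or $L$ is at most polynomial in $W$. We do not settle the remaining range.

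### 1.2 Related Work

**Intrinsic dimension.** Nakada and Imaizumi (2020) obtained rates governed by Minkowski dimension. The strongest result we know for general sets is that of Nagler and Langer (2026). They assume $\mathcal N_r(K)\lesssim r^{-D}$ at the single scale $r=\epsilon^{1/s}$, and use $W^2L^2\log W\asymp\epsilon^{-D/s}\log(1/\epsilon)$ with controlled weights. Theorem 1 recovers this width and depth, because $T_J\le(J+1)\mathcal N_{2^{-J}}$. It saves the logarithm when the covering bound holds at all scales. Their lower bound does not prevent this, since it concerns bounded weights and a supremum over all sets of dimension $D$, with no common covering constant.

Nagler (2026) proves the rate $(W^2L^2\log W)^{-s/N}$ on the full cube with bounded weights, extending Shen et al. (2022), and leaves low-dimensional sets open. The non-invariant corollary of Siegel et al. (2026) is worded without a logarithm, for $s\le1$, but the depth bound on which it rests contains a factor $\sqrt{\log(1/\epsilon)}$.

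**Permutation invariant models.** Encoding a multiset by power sums goes back to Zaheer et al. (2017). We take the use of shifted grids and a median inside Deep Sets from Siegel et al. (2026), who were motivated by Kolmogorov's superposition theorem; see also Lu et al. (2021). Syed et al. (2026) prove lower bounds on the latent dimension, and Proposition 5 borrows their use of one point as a label.

**Canonicalization.** Frame averaging is due to Puny et al. (2022). Dym et al. (2024) show that continuous canonicalization is often impossible. We construct an approximate canonicalization that is Lipschitz, up to a small additive error, on each of boundedly many pieces. It combines the stabilizer induction familiar from the slice theorem, the projection estimates of Federer (1959), and a refinement scheme in the spirit of CORDIC (Volder, 1959).

**Encoding functions in weights.** Looking up a long bit string and then decoding it is a standard technique (Bartlett et al., 1998; Yarotsky, 2018; Vardi et al., 2022). So are storing local polynomials through bounded corrections (Kolmogorov and Tikhomirov, 1959; Yarotsky and Zhevnerchuk, 2020; Siegel, 2023) and describing a dyadic tree with boundedly many bits per node (Cohen et al., 2001). Here one walk on the tree stores both the domain and the function.

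### 1.3 Paper Structure

Section 2 fixes definitions. Section 3 states and proves the upper and lower bounds. Section 4 treats rigid motions and frames, and Section 5 treats bi-Lipschitz models. The appendix proves Proposition 5.

## 2 Preliminaries

**Notation.** We identify $\mathbb R^{d\times n}$ with $\mathbb R^N$, where $N=nd$, and put $\Omega=[0,1]^d$. The norm $\|\cdot\|$ is Euclidean, $B(z,r)$ is a closed ball, and $\dim_H$ is Hausdorff dimension. Logarithms have base 2. The isometry group of $\mathbb R^N$ is $E(N)$. Unless stated otherwise, the positive constants $c,C$ depend only on $n,d,s,G$ and may change from line to line.

**Networks.** A ReLU network of width $W$ and depth $L$ has at most $L$ hidden layers, each with at most $W$ neurons and activation $\sigma(u)=\max(u,0)$. Its parameters are its nonzero weights and biases. Depths add under composition, and two neurons carry a number through a layer.

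For a partition $\Pi=\{I_1,\dots,I_k\}$ of $\{1,\dots,n\}$, let $S_\Pi$ be the group of permutations preserving each block. Following Siegel et al. (2026), a *Deep Sets model* is a function
$$X=(x_1,\dots,x_n)\longmapsto\rho\Big(\sum_{i\in I_1}\Phi(x_i),\dots,\sum_{i\in I_k}\Phi(x_i)\Big),\tag{1}$$
where $\Phi$ and $\rho$ are ReLU networks. The *latent dimension* is the output dimension of $\Phi$. The case $k=1$ is the usual model.

**Quotient space and covering numbers.** For a closed subgroup $G\le E(N)$, let $d_G(X,Y)=\min_{g\in G}\|gX-Y\|$. Let $\mathcal N_r(K/G)$ be the least number of closed $d_G$-balls of radius $r$ covering $K$. The set $K$ need not be invariant. We omit $G$ when it is trivial. A Euclidean ball is covered by $5^N$ balls of half its radius, so
$$\mathcal N_{r/2}(K/G)\le5^N\mathcal N_r(K/G),\qquad T_{J+1}(K/G)\le C\,T_J(K/G).\tag{2}$$

**Regularity.** For $s>0$, let $\ell=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder seminorms of the derivatives of order $\ell$. We write $\mathcal F_G^s$ for the set of $G$-invariant functions $f:\mathbb R^N\to\mathbb R$ with $\|f\|_{C^s}\le1$. They satisfy
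$$|f(X)-f(Y)|\le C\,d_G(X,Y)^{\min(s,1)}.\tag{3}$$
When $G=S_\Pi$, an invariant function given only on $\Omega^n$ can be extended to $\mathbb R^N$ and then averaged over $G$, at the cost of a constant factor in its norm.

## 3 Approximation Rates for Deep Sets

### 3.1 Upper and Lower Bounds

Fix $s>0$, a partition $\Pi$, and a closed group $G$ with $S_\Pi\le G\le E(N)$. Let $K\subseteq\Omega^n$ be nonempty and compact, and abbreviate $T_J=T_J(K/G)$.

**Theorem 1 (Upper bound).** *Let $J\ge1$, $W\ge C$ and $\tau$ be integers with $\lfloor\dim_HK\rfloor\le\tau\le nd$. There is a ReLU network $\Phi:\mathbb R^d\to\mathbb R^{2\tau+1}$ of width $W$ and depth $C(1+J/\log W)$ with the following property. For every $f\in\mathcal F_G^s$, there is a ReLU network $\rho$ of width $W$ and depth*
$$C\left(1+\frac{J}{\log W}+\sqrt{\frac{T_J}{W^2\log W}}\right)\tag{4}$$
*such that the model (1) differs from $f$ by at most $2^{-sJ}$ at every point of $K$.*

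**Theorem 2 (Lower bound).** *Let $J\ge C$. Suppose that every $f\in\mathcal F_G^s$ is approximated within $2^{-sJ}$ on $K$ by a ReLU network, or by a model (1) of any latent dimension. The architecture may depend on $f$.*

*(a) If the approximants have at most $P$ parameters, then $P\ge c\min\{\sqrt{T_J},\,T_J/J\}$.*

*(b) If all networks involved have width $W\ge2$ and depth $L\ge1$, then $T_J\le CW^2L\,(L\log(WL)+J)$.*

Before proving the theorems, we derive the rates announced in the introduction. Let $P(\epsilon)$ be the least $P$ such that every $f\in\mathcal F_G^s$ is approximated within $\epsilon$ on $K$ by a model (1) with at most $P$ parameters.

**Corollary 3.** *Let $D>0$.*

*(i) For $0<\epsilon\le1/2$ and $J=\lceil s^{-1}\log(1/\epsilon)\rceil$,*
$$c\big(\sqrt{T_J}+J\big)\le P(\epsilon)+J\le C\big(\sqrt{T_J}+J\big).$$

*(ii) $P(\epsilon)=O(\epsilon^{-D/2s})$ as $\epsilon\to0$ if and only if $\mathcal N_r(K/G)=O(r^{-D})$ as $r\to0$.*

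*(iii) Suppose that $\mathcal N_r(K/G)\le C_1r^{-D}$ for $0<r\le1$. For all $W,L\ge C'$, models (1) with $\Phi$ and $\rho$ of width $W$ and depth $L$ attain error $C'(W^2L^2\log W)^{-s/D}$. Here $C'$ also depends on $C_1$ and $D$.*

*Proof.* For (i), use Theorem 1 with constant $W$. Conversely, use Theorem 2(a) with $J-1$ in place of $J$, together with (2). The lower bound is trivial for bounded $J$. Part (ii) follows from (i) by summing a geometric series.

For (iii), put $\lambda=L/C'\ge1$, and let $J\ge1$ be the largest integer with $2^{JD}\le W^2\lambda^2\log W$. Then $T_J=O(W^2\lambda^2\log W)$ and $J/\log W\le(3+2\log\lambda)/D$. So (4) is $O(\lambda)$, which is at most $L$ if $C'$ is large. Finally, $2^{-sJ}\le2^s(W^2\lambda^2\log W)^{-s/D}$. ∎

**Remark 4 (Arbitrary moduli of continuity).** Let $G=S_\Pi$, and let $f:\Omega^n\to\mathbb R$ be invariant, bounded and nonconstant. Put $h=1/2m$ and $\omega=\sup\{|f(X)-f(Y)|:\|X-Y\|_\infty\le h\}$. Subdividing segments gives $|f(X)-f(Y)|\le\omega(1+\|X-Y\|_\infty/h)$. Hence
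$$g(X)=\inf_{Y\in\Omega^n}\big(f(Y)+\omega\|X-Y\|_\infty/h\big)$$
is invariant and $(\omega/h)$-Lipschitz, and $f-\omega\le g\le f$ on $\Omega^n$. Clipping $(h/\omega)(g-g(0))$ to $[-1,1]$ gives a member of $\mathcal F_G^1$ and changes nothing on $\Omega^n$.

Theorem 1 with $J=\lceil\log 2m\rceil$ therefore gives the error $2\omega(f,1/2m)$ of Siegel et al. (2026) with $C(\sqrt{T_J}+J)$ parameters. Since $T_J\le(J+1)\mathcal N_{2^{-J}}(K/G)$, this is never worse than their bound for fixed $n,d$, up to a constant, and it has no term $(m+1)^d$.

The size and the latent dimension of $\Phi$ are also optimal in general.

**Proposition 5** (Proof in the appendix). *Let $k=1$ and $G=S_n$.*

*(a) Let $\tau\ge1$ be an integer with $2\tau+1\le(n-1)d$. There are an invariant compact polyhedron $K$ of dimension $\tau$, a function $f\in\mathcal F_G^s$, and $\epsilon_0>0$, such that every model (1) of latent dimension at most $2\tau$ has error at least $\epsilon_0$ on $K$.*

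*(b) If $n\ge2$, there is $f\in\mathcal F_G^s$ for which accuracy $\epsilon$ on $\Omega^n$ forces $\Phi$ to have at least $\frac12\log(1/\epsilon)-C$ parameters.*

The network in Theorem 1 works in three stages. It recovers a rounded copy of $X$ from the pooled features. It then moves this copy along its orbit into a set whose Euclidean covering numbers are bounded by those of $K/G$, up to a constant. Finally, it approximates $f$ on that set. The next three subsections prepare these stages.

### 3.2 Preliminaries I: Piecewise Affine Programs

A *step of size $a$* acts on at most $a$ real registers. It performs $a$ tests "$\lambda(z)\ge0$", where $z$ is the vector of registers and each $\lambda$ is affine. It then applies an affine map that depends on the outcomes. A *program of size $a$ and length $t$* is a sequence of $t$ such steps. The coefficients are arbitrary and may vary from step to step. Strict inequalities and equalities can be tested too, by combining outcomes.

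A bounded set of inputs is *admissible* if, for some $\gamma>0$, no tested value lies in $(-\gamma,0)$ when the program runs on this set. Every finite set is admissible.

**Lemma 6 (Simulation).** *Let $W\ge16^a$. On an admissible set, a program of size $a$ and length $t$ is computed exactly by a ReLU network of width $W$ and depth $2+16at/\log W$.*

*Proof.* Put $\beta=\lfloor(\log W)/4a\rfloor\ge(\log W)/8a$ and $m=a\beta$. It suffices to implement $\beta$ consecutive steps in two hidden layers.

For each string of outcomes $w\in\{0,1\}^m$, let $\lambda_{w,1},\dots,\lambda_{w,m}$ be the values that would be tested if the outcomes were $w$, and let $A_w$ be the resulting state. These are affine functions of the initial state $z$, and $\lambda_{w,i}$ depends only on $w_1,\dots,w_{i-1}$.

The function $h(u)=\sigma(1+u/\gamma)-\sigma(u/\gamma)$ takes values in $[0,1]$ and returns the correct outcome of every test actually performed. The first layer carries $z$ and computes
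$$E_w(z)=\sum_{i:w_i=0}h(\lambda_{w,i}(z))+\sum_{i:w_i=1}\big(1-h(\lambda_{w,i}(z))\big).$$
For the true string, $E_w=0$. For any other string, the first wrong outcome contributes $1$, so $E_w\ge1$.

Let $R$ bound all coordinates of all $A_w(z)$ on the bounded set of states that occur. The second layer outputs the correct state as
$$\sum_w\big[\sigma(A_w(z)-RE_w(z))-\sigma(-A_w(z)-RE_w(z))\big],$$
coordinate by coordinate. Each layer has at most $4m2^m\le16^m\le W$ neurons. ∎

The next lemma is known (Daubechies et al., 2022). We include a short proof of the version we need.

**Lemma 7 (Lookup).** *Let $g(z)=\sum_{i=1}^Mv_i\mathbf 1[t_i\le z<t_{i+1}]$, with $t_1<\dots<t_{M+1}$. For $W\ge C$, on any finite subset of $\mathbb R$, $g$ is computed by a ReLU network of width $W$ and depth $C(1+M/W^2)$.*

*Proof.* We can add groups of terms one after another while carrying $z$ and the partial sum. So it suffices to handle $M=m^2$ with width $O(m)$ and bounded depth. On a finite set, a threshold test or a product of a bit with a number costs two neurons, as in Lemma 6.

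Compute $\chi_i=\mathbf 1[t_{im+1}\le z<t_{(i+1)m+1}]$ for $0\le i<m$. The numbers $t'_j=\sum_i\chi_it_{im+j}$ and $v'_j=\sum_i\chi_iv_{im+j}$ are linear in these bits, and $g(z)=\sum_{j=1}^mv'_j\mathbf 1[t'_j\le z<t'_{j+1}]$. ∎

**Arithmetic.** Let $u\in[0,2^t)$. Working on a copy of $u$, for $i=t-1,\dots,0$, test whether the copy is at least $2^i$ and subtract $2^i$ if so. This reads the binary digits $u_i$ of $\lfloor u\rfloor$, one per step. Every tested value is congruent to $u$ modulo $1$.

While reading, we can accumulate $\sum_ic_iu_i$ for any constants $c_i$. We can also accumulate $\sum_i2^iu_iv=\lfloor u\rfloor v$ for any other register $v$. Repeating this, we can evaluate a polynomial of bounded degree in boundedly many integers from $[0,2^t)$, with coefficients that are constants or registers. All these programs have bounded size and length $O(t)$.

**Lemma 8 (Multiset code).** *For $t\ge1$, there is a polynomial $\Lambda$ of degree $n$ with the following property. For each $1\le\nu\le n$, a program of size $C$ and length $Ct$ maps $\sum_{i=1}^\nu\Lambda(m_i)$ to the sorted list of $m_1,\dots,m_\nu$, for all integers $m_i\in[0,2^t)$.*

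*Proof.* Put $R=2^{n(t+1)}$ and $\Lambda(m)=\sum_{j=1}^nR^{j-1}m^j$. The power sums $\sum_im_i^j$, for $j\le n$, are less than $R$. They are therefore the base $R$ digits of the input, and can be read off. By Newton's identities, the coefficients of $p(u)=\prod_i(u-m_i)$ are fixed polynomials in the power sums, so we can compute them too.

We have $\max_im_i<v$ if and only if all $\nu+1$ coefficients of $p(v+\cdot)$ are positive. One direction follows by expanding the product. The other holds because a polynomial with positive coefficients has no nonnegative root.

Keep $v$ and the coefficients of $p(v+\cdot)$ in registers, starting with $v=0$. For $j=t-1,\dots,0$, the coefficients of $p(v+2^j+\cdot)$ are linear functions of the registers. If one of them is nonpositive, replace $v$ by $v+2^j$ and update the coefficients. This binary search ends with $v=\max_im_i$. Subtract the powers of $v$ from the power sums and repeat with $\nu-1$. ∎

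### 3.3 Preliminaries II: Stable Alignment of Orbits

**Proposition 9 (Canonicalization).** *Let $G\le E(N)$ be closed and $B\subset\mathbb R^N$ compact. There is $C=C(G,B)$ with the following property. For each $t\ge1$, there are a program $\Gamma$ of size $C$ and length at most $Ct$, and a partition of $B$ into at most $C$ classes, such that $\Gamma(x)\in Gx$ and $\|\Gamma(x)\|\le C$ on $B$, and*
$$\|\Gamma(x)-\Gamma(y)\|\le C\big(d_G(x,y)+2^{-t}\big)\tag{5}$$
*whenever $x$ and $y$ are in the same class.*

The proof repeatedly replaces the group by a stabilizer, using the following local statement.

**Lemma 10.** *Let $z\in\mathbb R^N$ and $H=\{g\in G:gz=z\}$. There are $\delta,C>0$, depending on $G$ and $z$, and for each $t\ge1$ a program $A$ of size $C$ and length $t$, such that for all $u,v\in B(z,\delta)$,*
$$A(u)\in Gu\cap B(z,1),\qquad d_H(A(u),A(v))\le C\big(d_G(u,v)+2^{-t}\big).$$
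*If $G\le O(N)$, then also $A(au)=aA(u)$ for $a\ge0$.*

*Proof.* **Geometry of the orbit.** The group $G$ is a Lie group acting properly. So $\mathcal O=Gz$ is a closed embedded submanifold, possibly of dimension zero, and $g\mapsto gz$ is a submersion onto it. Consequently there is $\kappa\ge1$ with two properties.

1. For $w,w'\in\mathcal O$, the component of $w'-w$ normal to $\mathcal O$ at $w$ has norm at most $\kappa\|w'-w\|^2$.
2. For $w\in\mathcal O$, there is $g_w\in G$ with $g_wz=w$ and $\|g_wx-x\|\le\kappa\|w-z\|$ for all $x\in B(z,1)$.

For the first property, transitivity reduces to $w=z$. The bound then follows from Taylor's theorem for $w'$ near $z$, and is trivial for $w'$ bounded away from $z$. For the second, near $z$ use a smooth local section of the submersion that sends $z$ to the identity. Away from $z$, any choice works, because $\|g_wx-x\|\le2+\|w-z\|$.

Put $\delta=1/4\kappa$, and let $U$ be the invariant set of points within distance $\delta$ of $\mathcal O$. For $u\in U$, let $\pi u$ be a nearest point of $\mathcal O$. The vector $u-\pi u$ is normal at $\pi u$. Expanding the square and using property 1 gives
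$$\tfrac12\|w-\pi u\|^2\le\|u-w\|^2-\|u-\pi u\|^2\le\tfrac32\|w-\pi u\|^2\qquad(w\in\mathcal O).\tag{6}$$
So $\pi u$ is unique, and $\pi(gu)=g\pi u$. Adding the left inequalities for $(u,\pi v)$ and $(v,\pi u)$ gives $\|\pi u-\pi v\|^2\le2\langle u-v,\pi u-\pi v\rangle$. Thus $\pi$ is 2-Lipschitz on $U$.

**The program.** For step $i=1,\dots,t$, put $r=2^{1-i}$ and fix a maximal $r/4$-separated subset of $\mathcal O\cap B(z,r)$. This net has at most $9^N$ points. The step finds the net point $w$ nearest to the current vector $u$, breaking ties in a fixed order, and replaces $u$ by $g_w^{-1}u$.

Comparisons of squared distances are affine tests. If $G\le O(N)$, all net points have the same norm. The tests and maps are then linear, which gives the homogeneity of $A$.

Initially $\|\pi u-z\|\le2\delta\le1$. Suppose that $\|\pi u-z\|\le r$ before a step. Some net point is within $r/4$ of $\pi u$. By (6), the chosen point satisfies $\frac12\|w-\pi u\|^2\le\frac32(r/4)^2$, and hence
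$$\|\pi(g_w^{-1}u)-z\|=\|\pi u-w\|\le r/2.$$
It follows that $\|\pi A(u)-z\|\le2^{-t}$ and $\|A(u)-z\|\le\delta+2^{-t}\le1$.

**Stability.** Write $u'=A(u)$, $v'=A(v)$ and $\eta=d_G(u,v)$. Choose $g\in G$ with $\|gu'-v'\|=\eta$, and put $w=gz$. Then
$$\|w-z\|\le\|gz-g\pi u'\|+\|\pi(gu')-\pi v'\|+\|\pi v'-z\|\le2\eta+2^{1-t}.$$
The element $h=g_w^{-1}g$ belongs to $H$. By property 2,
$$\|hu'-v'\|=\|gu'-g_wv'\|\le\eta+\kappa\|w-z\|.\qquad∎$$

*Proof of Proposition 9.* A program can select among boundedly many programs at a bounded cost in size. It stores the selected index in a register, and at each step tests this index along with the tests of all the programs.

First let $G\le O(N)$ and $B=B(0,1)$. We use induction on $N$, the case $N=0$ being trivial. For each unit vector $z$, choose a closed polyhedral cone that contains $z$ in its interior and whose unit vectors lie in the ball $B(z,\delta)$ of Lemma 10. Fix finitely many of these cones that cover $\mathbb R^N$. This choice does not depend on $t$. The program selects the first cone containing $x$ and applies the corresponding $A$.

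Let $x=au$ and $y=bv$ select the same cone, where $u,v$ are unit vectors in that cone and $a,b\in[0,1]$. Then $|a-b|\le d_G(x,y)$, so $a\,d_G(u,v)=d_G(x,av)\le2d_G(x,y)$. By homogeneity,
$$d_H(A(x),A(y))\le a\,d_H(A(u),A(v))+|a-b|\le C\big(d_G(x,y)+2^{-t}\big).\tag{7}$$

Write $A(x)=\xi_xz+x'$ with $x'\perp z$. The group $H$ acts on $z^\perp$ as a closed subgroup of $O(N-1)$. Let $\Gamma'$ be the program given by induction, and set $\Gamma(x)=\xi_xz+\Gamma'(x')\in Gx$. The class of $x$ is the pair consisting of its cone and the class of $x'$. Since
$$d_H(A(x),A(y))^2=|\xi_x-\xi_y|^2+d_H(x',y')^2,$$
inequality (5) follows from (7) and the induction hypothesis.

For general $G$ and $B$, cover $B$ by finitely many closed cubes, each inside a ball $B(z,\delta)$ of Lemma 10. Select the first cube containing $x$ and apply the corresponding $A$. The result lies in $B(z,1)$. With the origin placed at $z$, the stabilizer $H$ is a closed orthogonal group, so we finish by applying the first case to $H$. ∎

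### 3.4 Preliminaries III: Approximation on a Finite Set

**Proposition 11.** *Let $Z\subset B(0,R)$ be finite and nonempty, $\|f\|_{C^s}\le1$, $J\ge1$ and $W\ge C$. There is a ReLU network of width $W$, and of depth (4) with $T_J(Z)$ in place of $T_J$, that approximates $f$ within $C2^{-sJ}$ on $Z$. Here $C=C(N,s,R)$.*

*Proof.* After a translation and a contraction, we may assume that $Z\subset[0,1)^N$. Let $\mathcal T$ be the tree of half-open dyadic cubes of side $2^{-j}$, $0\le j\le J$, that meet $Z$. It has at most $3^NT_J(Z)$ vertices, and all its leaves are at level $J$.

**Step 1: Polynomials with bounded corrections.** For a cube $Q$ of level $j$ with lower corner $x_Q$, put
$$F_Q(y)=2^{js}f(x_Q+2^{-j}y),\qquad y\in[0,1]^N.$$
Its Taylor polynomial $\tilde p_Q$ of degree $\ell$ at $0$ satisfies $|F_Q-\tilde p_Q|\le C$ on $[0,1]^N$.

A child $Q'$ of $Q$ has corner $x_Q+2^{-j-1}b$ for some $b\in\{0,1\}^N$. Then $F_{Q'}=U_bF_Q$, where $(U_bp)(y)=2^sp((y+b)/2)$. The map $U_b$ is linear and invertible on polynomials of degree at most $\ell$.

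Assign the zero polynomial to the root, and define recursively
$$p_{Q'}=U_bp_Q+\Delta_{Q'},$$
where $\Delta_{Q'}$ is obtained by rounding each coefficient of $\tilde p_{Q'}-U_bp_Q$ down to an integer. The coefficients of $p_{Q'}-\tilde p_{Q'}$ are at most $1$ in absolute value. Hence, at every vertex,
$$|p_Q-F_Q|\le C\quad\text{on }[0,1]^N.\tag{8}$$
It follows that $\Delta_{Q'}=(p_{Q'}-F_{Q'})-U_b(p_Q-F_Q)$ is bounded by a constant on $[0,1]^N$. It has integer coefficients and degree at most $\ell$, so it lies in a finite set of bounded cardinality.

**Step 2: A finite alphabet.** Label the root by $\mu=1$, and put $\mu_{Q'}=2^N\mu_Q+\sum_i2^{i-1}b_i$. Distinct cubes have distinct labels, including cubes of different levels. Call $(\mu_Q,p_Q)$ the *state* of $Q$.

By Step 1, moving to a child changes the state by one of boundedly many invertible affine maps. Moving back applies the inverse. These maps, their inverses and the identity form an alphabet of bounded size. A walk starting at the root is a word in this alphabet. Applying its letters to $(1,0)$ produces the exact state of every vertex visited.

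**Step 3: Cutting a traversal.** Traverse $\mathcal T$ depth first, taking children in increasing order of label. This walk has fewer than $2|\mathcal T|$ moves. It enters each leaf once, and does so in increasing order of label.

For an integer $m\ge1$, cut the walk into $M\le1+2|\mathcal T|/m$ consecutive pieces of at most $m$ moves. Precede each piece by the path from the root to its starting vertex, and pad with identity letters to length $m+J$. Encode this word as an integer, with a fixed number of bits per letter and the first letter in the leading position.

Assign to each leaf the integer of the piece that enters it. As a function of the leaf's label, this assignment is constant on each of at most $M$ intervals. Lemma 7 computes it in depth $C(1+M/W^2)$.

**Step 4: The network.** Put $t=\lceil s\rceil J$. Given $x\in Z$, compute $\hat x=2^{-t}\lfloor2^tx\rfloor$. It lies in the same leaf $Q$ as $x$, and $|f(x)-f(\hat x)|\le C2^{-sJ}$. The label $\mu_Q$ and the nonnegative integer vector $2^t(\hat x-x_Q)$ are affine functions of the binary digits of $2^t\hat x$. A program of length $CJ$ computes them.

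Look up the integer assigned to $\mu_Q$. Read its letters one at a time and apply them to a state $(\mu,p)$, initially $(1,0)$. After each letter, test whether $\mu=\mu_Q$, and if so copy $p$ into output registers. By Step 3, these registers end up holding $p_Q$. Finally, evaluate
$$2^{-sJ}p_Q\big(2^J(\hat x-x_Q)\big),$$
which is within $C2^{-sJ}$ of $f(\hat x)$ by (8).

Apart from the lookup, we have used programs of bounded size and total length $C(m+J)$, on finite sets of inputs. By Lemmas 6 and 7, the depth is at most
$$C\left(1+\frac{m+J}{\log W}+\frac{|\mathcal T|}{mW^2}\right).$$
Choosing $m=\lceil\sqrt{|\mathcal T|\log W}/W\rceil$ completes the proof. ∎

### 3.5 Proof of Theorem 1

It suffices to obtain error $C2^{-sJ}$. Indeed, we can then increase $J$ by a constant, which by (2) changes the depth bounds by a constant factor. Put $t=\lceil s\rceil J$ and $M=2^t$.

**Shifted grids.** For shifts $\theta_1,\dots,\theta_{2\tau+1}\in[0,1)$, let $\delta_q(X)$ be the least distance to $\mathbb Z$ of an entry of $MX+\theta_q$. Here the shift is added to every entry.

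Suppose that $\delta_q(X)=0$ for some $X\in K$ and $\tau+1$ specified indices $q$. Each of these shifts is an integer minus $M$ times an entry of $X$. So the vector formed by them lies in a countable union of affine images of $K$ in $\mathbb R^{\tau+1}$. This union has Lebesgue measure zero, because $\dim_HK<\tau+1$.

We can therefore fix shifts for which, at every $X\in K$, at most $\tau$ of the numbers $\delta_q(X)$ vanish. Their median is then continuous and positive on $K$, so it is at least some $\gamma>0$. Call $q$ *good for $X$* if $\delta_q(X)\ge\gamma$. Every $X\in K$ has at least $\tau+1$ good indices.

**The inner network.** For $x\in\Omega$, let $m_q(x)\in[0,2^{d(t+1)})$ be the integer whose base $2M$ digits are the coordinates of $\lfloor Mx+\theta_q\rfloor$. Take $\Lambda$ from Lemma 8 for this range. A program of bounded size and length $CJ$ computes $\Lambda(m_q(x))$.

Every value it tests is an integer or is congruent modulo $1$ to a coordinate of $Mx+\theta_q$. So the set of $x\in\Omega$ for which these coordinates are all at distance at least $\gamma$ from $\mathbb Z$ is admissible. Let $\Phi_q$ be the network that Lemma 6 gives on this set, with width $W'=\lfloor W/(2N+1)\rfloor$. Then $\Phi=(\Phi_1,\dots,\Phi_{2\tau+1})$ has the required size and does not depend on $f$.

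**Decoding.** Let $q$ be good for $X\in K$. By Lemma 8, a program of length $CJ$ recovers from the $k$ numbers $\sum_{i\in I_j}\Phi_q(x_i)$ a cloud $Y$ that equals $M^{-1}\lfloor MX+\theta_q\rfloor$ up to a permutation in $S_\Pi$. Since $S_\Pi\le G$, we have $d_G(X,Y)\le\sqrt N/M$. Thus $Y$ belongs to the finite set
$$Z_0=\{Y\in\Omega^n\cap M^{-1}\mathbb Z^N:\ d_G(Y,K)\le\sqrt N/M\},$$
and (3) gives $|f(X)-f(Y)|\le C2^{-sJ}$.

**Alignment.** Take $\Gamma$ from Proposition 9, with $B=\Omega^n$ and the same $t$, and put $Z=\Gamma(Z_0)$. Fix $j\le J$. The set $Z_0$ is covered by $\mathcal N_{2^{-j}}(K/G)$ balls of $d_G$-radius $(1+\sqrt N)2^{-j}$. By (5), $\Gamma$ maps the intersection of such a ball with one class to a set of Euclidean diameter at most $C2^{-j}$. There are boundedly many classes, so
$$\mathcal N_{2^{-j}}(Z)\le C\,\mathcal N_{2^{-j}}(K/G),\qquad\text{and hence}\qquad T_J(Z)\le C\,T_J(K/G).$$

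**The outer network.** Implement the decoder and $\Gamma$ on their finite input sets by Lemma 6. Compose them with the network of Proposition 11 for $f$ on $Z$. This gives a network $\rho_0$ of width $W'$ and depth (4). Since $f(\Gamma(Y))=f(Y)$, every good $q$ satisfies
$$\Big|f(X)-\rho_0\Big(\sum_{i\in I_1}\Phi_q(x_i),\dots,\sum_{i\in I_k}\Phi_q(x_i)\Big)\Big|\le C2^{-sJ}.$$

Let $\rho$ run $2\tau+1$ copies of $\rho_0$, one for each $q$, and return their median. The median is the maximum, over subsets of size $\tau+1$, of the minimum on the subset. A ReLU network of bounded size therefore computes it. A majority of the outputs are within $C2^{-sJ}$ of $f(X)$, so the median is too. ∎

### 3.6 Proof of Theorem 2

We first show that every scale contributes to the complexity of $\mathcal F_G^s$ on $K$.

**Lemma 12 (Packing).** *There is a constant $c_0\in(0,1]$ with the following property. For every $J\ge0$, there are a set $S\subseteq K$ and a finite family $\mathcal G\subset\mathcal F_G^s$ such that*
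$$|S|\le C2^{NJ},\qquad\log|\mathcal G|\ge\max\{|S|,\,cT_J\},$$
*and any two members of $\mathcal G$ differ by at least $c_02^{-sJ}$ at some point of $S$.*

*Proof.* Choose $S_0\subseteq\dots\subseteq S_J=S$, where $S_j$ is a maximal subset of $K$ with pairwise $d_G$-distances greater than $2^{-j}$. Maximality gives $|S_j|\ge\mathcal N_{2^{-j}}(K/G)$, and Euclidean separation gives $|S|\le C2^{NJ}$. The *level* of $Y\in S$ is the first $j$ with $Y\in S_j$.

Fix a smooth radial probability density $\varphi$ supported in the unit ball, and put $\varphi_r=r^{-N}\varphi(\cdot/r)$. For $Y$ of level $j$, set
$$\psi_Y=\mathbf 1_{\{X:\,d_G(X,Y)\le r\}}*\varphi_r,\qquad r=2^{-j-2}.$$
Convolution with a radial function commutes with isometries, so $\psi_Y$ is invariant. Also $\psi_Y(Y)=1$, and $\psi_Y(X)=0$ when $d_G(X,Y)>2r$.

The indicators of one level have disjoint supports. Moreover $\|u*\varphi_r\|_{C^s}\le Cr^{-s}\|u\|_\infty$ for $r\le1$. Therefore
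$$\Big\|\sum_{Y\text{ of level }j}a_Y\psi_Y\Big\|_{C^s}\le C2^{js}\max_Y|a_Y|.$$

Let $\mathcal G$ consist of the functions $c_02^{-sJ}\sum_{Y\in S}a_Y\psi_Y$, where $a_Y$ is an integer in $[0,2^{s(J-j)/2}]$ when $Y$ has level $j$. Their norms are at most $Cc_0\sum_{j\le J}2^{-s(J-j)/2}$, which is at most $1$ for small $c_0$.

Given two coefficient vectors, take a point $Y$ of least level at which they differ. Every other bump of the same or a higher level vanishes at $Y$. So the two functions differ there by at least $c_02^{-sJ}$.

Finally, a point of level $j$ contributes at least $\max\{1,s(J-j)/2\}\ge c(J-j+1)$ to $\log|\mathcal G|$. The sum of $J-j+1$ over the points of $S$ equals $\sum_j|S_j|\ge T_J$. ∎

We now count networks, following Goldberg and Jerrum (1995) and Bartlett et al. (1998). We use this consequence of Warren's theorem, recorded in a sharper form by Goldberg and Jerrum:

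> Any $m\ge1$ real polynomials of degree at most $b\ge1$ in $P$ variables realize at most $(8ebm)^P$ sign vectors in $\{-,0,+\}^m$.

It suffices to treat ordinary networks. A model (1) with $P$ parameters is an ordinary network with at most $2nP$ parameters: use $n$ copies of $\Phi$ and pass the pooled sums through one hidden layer. For part (b), merge the adjacent affine maps instead, which gives width $nW$ and depth $2L$.

Put $\epsilon=2^{-sJ}$. Fix $J_0$ with $c_02^{sJ_0}\ge4$, and apply Lemma 12 with $J-J_0$. By (2), $H=\log|\mathcal G|$ is at least $\max\{|S|,cT_J\}$.

The approximants of the members of $\mathcal G$ take values in $[-2,2]$ on $S$, and any two differ by at least $2\epsilon$ somewhere on $S$. Let $\Theta=\epsilon\mathbb Z\cap[-2,2]$. The approximants $g$ thus have $2^H$ distinct vectors
$$\big(\operatorname{sign}(g(Y)-\theta)\big)_{Y\in S,\ \theta\in\Theta}.\tag{9}$$
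Note that $\log|S|$ and $\log|\Theta|$ are at most $CJ$.

**Part (a).** Delete all neurons whose incoming weights and bias vanish. At most $P$ hidden neurons remain. After ordering them by layer, there are at most $(P+N+1)^{2P}$ choices of $P$ positions containing all nonzero parameters.

Fix these positions. For each $Y\in S$ and each of the at most $2^P$ ways of declaring neurons active or inactive, the preactivations and the differences $g(Y)-\theta$ are polynomials of degree at most $P+1$ in the parameters. The signs of all these polynomials determine the true activations, neuron by neuron, and hence determine (9). Therefore
$$H\le2P\log(P+N+1)+P\log\big(8e(P+1)|S|2^P(P+|\Theta|)\big)\le CP(P+J).$$
This proves (a).

**Part (b).** All approximants fit into one fully connected architecture with $P\le CW^2L$ weights and biases. Suppose that the activations of the preceding layers are fixed on $S$. Then the at most $W|S|$ preactivations of the next layer are polynomials of degree at most $L+1$ in the parameters.

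Splitting layer by layer divides parameter space into at most $(8e(L+1)W|S|)^{PL}$ sets, on each of which every $g(Y)$ is a polynomial of degree at most $L+1$. Each set gives at most $(8e(L+1)|S||\Theta|)^P$ vectors (9). Since $|S|\le H$,
$$H\le CW^2L^2\log(WLH)+CW^2LJ.$$
Now apply $A\log H\le H/2+A\log(4A)$ with $A=CW^2L^2$. This proves (b). ∎

### 3.7 Equivariant Functions and Ordinary Networks

The reduction from equivariant to invariant functions used by Siegel et al. (2026) gives the same rates for Sumformers.

**Corollary 13 (Sumformer).** *Let $n\ge2$, and let $K\subseteq\Omega^n$ be compact and $S_n$-invariant. Let $f:\mathbb R^{d\times n}\to\mathbb R^n$ be permutation equivariant, with $\|f_i\|_{C^s}\le1$. There are networks $\Phi,\rho$ of the sizes in Theorem 1, with $G=S_n$, such that*
$$\Big|f_i(X)-\rho\Big(\Phi(x_i),\sum_{j\ne i}\Phi(x_j)\Big)\Big|\le2^{-sJ}\qquad(X\in K,\ 1\le i\le n).$$

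*Proof.* Apply Theorem 1 to $f_1$, with $\Pi=\{\{1\},\{2,\dots,n\}\}$ and the group $S_\Pi$. This group has index $n$ in $S_n$, so $T_J(K/S_\Pi)\le nT_J(K/S_n)$. The value $f_i(X)$ is obtained from $f_1$ by exchanging $x_1$ and $x_i$. ∎

**Corollary 14 (Ordinary networks).** *Let $G\le E(N)$ be any closed group, possibly trivial, and let $K\subseteq[0,1]^N$ be nonempty and compact. All conclusions of Corollary 3 hold for ordinary ReLU networks.*

*Proof.* Take $n=1$ and $d=N$. Then $S_\Pi$ is trivial, and (1) is the ordinary network $\rho\circ\Phi$, of width $W$ and depth (4). Theorem 2 applies as stated. ∎

## 4 Approximation Rates for Permutations and Rigid Motions

Let $G=E(d)\times S_n$, where a rigid motion acts on all points simultaneously. Let $\operatorname{cent}(X)$ be the cloud $X$ translated to have mean zero. A rotation frame assigns to each $X$ a probability measure $\mu_X$ on $O(d)$, and defines
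$$\mathcal I[\psi](X)=\int\psi\big(R^{-1}\operatorname{cent}(X)\big)\,d\mu_X(R).$$
Suitably equivariant frames turn a Deep Sets backbone into an exactly $G$-invariant model. The following result requires no assumption on the frame.

**Corollary 15.** *Let $n\ge d+1$, $D=nd-d(d+1)/2$, $s>0$ and $k=1$. On $K=\Omega^n$, we have $P(\epsilon)\asymp\epsilon^{-D/2s}$ as $\epsilon\to0$. Moreover, for each $f\in\mathcal F_G^s$ and $0<\epsilon\le1/2$, there is a Deep Sets model $\psi$ with at most $C\epsilon^{-D/2s}$ parameters such that, for every frame,*
$$|f(X)-\mathcal I[\psi](X)|\le\epsilon\qquad\text{whenever }\|\operatorname{cent}(X)\|\le1.$$

*Proof.* By translation and QR factorization, every orbit meeting $\Omega^n$ contains a cloud of bounded norm with $x_n=0$ and $(x_1,\dots,x_d)$ upper triangular. These clouds lie in a subspace of dimension $D$. So $\mathcal N_r(\Omega^n/G)\le Cr^{-D}$ for $r\le1$.

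Conversely, consider a $d_G$-ball of radius $r\le1$ containing some $X\in\Omega^n$. Its intersection with $\Omega^n$ lies within distance $2r$ of $G_0X$, for a fixed compact subset $G_0$ of $G$. The set $G_0X$ is covered by $Cr^{-d(d+1)/2}$ Euclidean balls of radius $r$. The intersection therefore has volume at most $Cr^D$, and $\mathcal N_r(\Omega^n/G)\ge cr^{-D}$. Corollary 3(i) gives the first assertion.

The substitution $x_i\mapsto(x_i+\mathbf 1)/2$ preserves $G$-invariance and the form (1), and changes $C^s$ norms by a bounded factor. So a model $\psi$ of the stated size approximates $f$ within $\epsilon$ on $[-1,1]^{d\times n}$. This cube contains every $R^{-1}\operatorname{cent}(X)$, and $f$ equals $f(X)$ at each of these clouds. Averaging proves the second assertion. ∎

## 5 Bi-Lipschitz Invariant Models

The logarithmic factor also disappears when a bi-Lipschitz invariant map is supplied as the first stage of the model.

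**Corollary 16.** *Let $G\le E(N)$ be closed, let $K\subseteq[0,1]^N$ be nonempty and compact, and let $0<s\le1$. Suppose that $\Psi:\mathbb R^N\to\mathbb R^m$ satisfies $\|\Psi(x)-\Psi(y)\|\asymp d_G(x,y)$. For each $f\in\mathcal F_G^s$ and $J\ge1$, there is a ReLU network $\psi$ with at most $C(\sqrt{T_J(K/G)}+J)$ parameters such that $|f-\psi\circ\Psi|\le2^{-sJ}$ on $K$. Here $C$ also depends on $\Psi$.*

*Proof.* By (3), $f=\tilde f\circ\Psi$ for a bounded $s$-Hölder function $\tilde f$ on the image of $\Psi$. McShane's extension followed by clipping extends $\tilde f$ to $\mathbb R^m$ with $\|\tilde f\|_{C^s}\le C$. Since $\Psi$ is Lipschitz for $d_G$, we have $T_J(\Psi(K))\le CT_J(K/G)$. Rescale $\Psi(K)$ into the unit cube, and apply Corollary 14 with the trivial group, using (2) to absorb constants. ∎

## Appendix A. Proofs

*Proof of Proposition 5.*

**(a)** Let $\Sigma$ be the $\tau$-skeleton of the $(2\tau+2)$-dimensional simplex. We use two classical facts (Matoušek, 2003). First, every finite $\tau$-dimensional simplicial complex has a geometric realization in $\mathbb R^{2\tau+1}$. Second, by the van Kampen–Flores theorem, every continuous map $\Sigma\to\mathbb R^{2\tau}$ identifies two points that lie in disjoint faces.

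Put $m=(n-1)d$. Choose disjoint closed cubes $U_1,\dots,U_{n-1}\subset\Omega$ and distinct points $y_1,\dots,y_m\in\Omega$ outside them. Realize $\Sigma$ inside $U_1\times\dots\times U_{n-1}\subset\mathbb R^m$. Let $K$ be the union of the sets $g(\Sigma\times\{y_j\})$, over $g\in S_n$ and $1\le j\le m$.

These compact sets are pairwise disjoint. Using smooth cutoffs and summing over $S_n$, we obtain $f\in\mathcal F_G^s$ and $a>0$ such that, for $Z\in\Sigma$, the value $f(Z,y_j)$ is $a$ times the $j$-th scalar coordinate of $Z$.

Let $\delta>0$ be the least $\ell_\infty$-distance between disjoint faces of $\Sigma$. If the latent dimension is at most $2\tau$, the continuous map $Z\mapsto\sum_{i<n}\Phi(z_i)$ identifies two points $Z,Z'$ in disjoint faces. Some coordinate $j$ of these points differs by at least $\delta$. The model takes the same value at $(Z,y_j)$ and $(Z',y_j)$, so its error is at least $a\delta/2$.

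**(b)** Choose $f\in\mathcal F_G^s$ that equals $a\|X\|^2$ on $\Omega^n$, for a constant $a>0$. Suppose that $\Phi$ has $P$ parameters. Then it has at most $2^P$ activation patterns. Along the segment $\{ue_1:0\le u\le1\}$, each pattern holds on an interval. So $\Phi(ue_1)$ is affine on some interval $[v-h,v+h]\subseteq[0,1]$ with $2h\ge2^{-P}$.

The clouds $((v-h)e_1,(v+h)e_1,0,\dots,0)$ and $(ve_1,ve_1,0,\dots,0)$ have the same pooled features, while their $f$-values differ by $2ah^2$. Hence $\epsilon\ge ah^2\ge a4^{-P-1}$, which is the claimed bound. ∎
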